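\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Pe}{\mathrm{P}_\epsilon}

\title[Convergence of SDP relaxations for polynomial MPECs]{A short convergence proof for semidefinite programming relaxations of polynomial programs with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Jiao, Lee and Ph\d{a}m on the convergence of a semidefinite programming (SDP) scheme for polynomial mathematical programs with equilibrium constraints. We merge all the constraints into one function and show, by a single integral inequality, that the scheme can fail only at the finitely many local maximum values of that function. In particular, the admissible tolerances can be chosen independently of the objective.
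\end{abstract}

\maketitle

\section{Introduction}

A mathematical program with equilibrium constraints (MPEC) is an optimization problem whose feasible points must satisfy a variational inequality or a similar condition. Bilevel and semi-infinite programs are close relatives; see \cite{LPR} for background. We consider the problem
\begin{equation}\tag{MPEC}
\begin{aligned}
f_*:=\inf_{(x,y)\in\R^n\times\R^m}\quad & f(x,y)\\
\text{s.t.}\quad & (x,y)\in A\cap B,\\
&\varphi(x,y,v)\ge 0\quad\text{for all } v\in B(x).
\end{aligned}
\end{equation}
Here $A:=\{g_1\ge0,\dots,g_r\ge0\}$ and $B:=\{h_1\ge0,\dots,h_s\ge0\}$ are subsets of $\R^n\times\R^m$, the functions $f,g_i,h_j,\varphi$ are polynomials, and $B(x):=\{v:(x,v)\in B\}$.

The last constraint says that $J(x,y):=\min_{v\in B(x)}\varphi(x,y,v)$ is nonnegative. Jiao, Lee and Ph\d{a}m \cite{JLP}, building on work on semi-infinite \cite{Las12} and bilevel programs \cite{JLLP}, relax every constraint by a tolerance $\epsilon>0$, which gives a problem $(\Pe)$. They then replace $J$ by a polynomial $J_k\le J$ computed from an SDP. This gives a polynomial program $(\Pe^k)$, to which the hierarchy of \cite{Las01} can be applied. Their main theorem \cite[Theorem~3.1]{JLP} states that, if $J$ is continuous and two standing assumptions hold, then for all sufficiently small $\epsilon>0$:
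\begin{itemize}
\item[(i)] the best of the optimal values of $(\Pe^1),\dots,(\Pe^k)$ tends to the optimal value $\val(\Pe)$ of $(\Pe)$ as $k\to\infty$;
\item[(ii)] the corresponding approximate minimizers form a bounded sequence whose cluster points solve $(\Pe)$.
\end{itemize}

The proof in \cite{JLP}, the only one we know of, has three stages. First, the $L_1$-convergence of $J_k$ to $J$ is taken from Lasserre's ``joint+marginal'' theorem \cite[Theorem~3.5]{Las10}, which rests on measurable selection and on duality for linear programs over measures. Second, Egorov's theorem is applied to a subsequence, to place the limit in (i) between $\val(\Pe)$ and the left limit at $\epsilon$ of the function $t\mapsto\val(\mathrm{P}_t)$. Third, this function is shown to be semi-algebraic, and the Monotonicity Lemma shows that it has finitely many jumps.

Our proof uses no measurable selection, duality, Egorov's theorem or Monotonicity Lemma, and it never compares the problems at two different tolerances. We work with the function $G:=\min\{g_i,h_j,J\}$. It has finitely many local maximum values, because these form a countable semi-algebraic set. If $-\epsilon$ is not one of them, then $(\Pe)$ has a nonempty open set of strictly feasible, nearly optimal points. To exclude all these points, $J_k$ would have to lose a fixed amount in the objective of the SDP, which is impossible for large $k$. We quote only the theorems of Weierstrass, Putinar and Tarski--Seidenberg. All three also underlie the original proof, the first two through \cite{Las10}.

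The separate ingredients have precedents. Combining the theorems of Weierstrass and Putinar to get one-sided $L_1$-approximations is standard \cite{Las10,MHL}, and such approximations are known to give convergence of level sets in volume \cite{HL,Las15,JP}. An open set of nearly optimal points is used, together with Egorov's theorem, in \cite[Theorem~3.4]{Las12} and in \cite{JLP}. The finiteness of the set of local maximum values of a semi-algebraic function appears in \cite[Lemma~1.7]{Fer}, with a proof by definable choice; we use instead the classical argument that counts such values by rational balls. Local extrema are linked to the continuity of level sets in \cite[Proposition~10]{DP}, and a related finiteness result for perturbations of smooth constraints is in \cite{BHP}. Our contribution is the direct route to the theorem of \cite{JLP} through the function $G$.

Section~\ref{sec:prelim} states the three classical theorems. Section~\ref{sec:main} describes the scheme and proves its convergence, and Section~\ref{sec:concl} concludes.

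\section{Preliminaries}\label{sec:prelim}

We write $\R[u]$ for the ring of real polynomials in $u=(u_1,\dots,u_d)$ and $\Sigma^2[u]$ for the set of sums of squares in it. The open Euclidean ball with center $u$ and radius $\rho$ is $\mathbb{B}(u,\rho)$. The optimal value of an infeasible minimization problem is $+\infty$.

\begin{definition}
A system $\{q_1,\dots,q_l\}\subset\R[u]$ is \emph{Archimedean} if $R-\|u\|^2=\sigma_0+\sum_j\sigma_jq_j$ for some $R>0$ and $\sigma_0,\dots,\sigma_l\in\Sigma^2[u]$.
\end{definition}

\begin{theorem}[Weierstrass]\label{thm:W}
A continuous real function on a compact subset of $\R^d$ is a uniform limit of polynomials.
\end{theorem}

\begin{theorem}[Putinar \cite{Put}]\label{thm:P}
Let $\{q_1,\dots,q_l\}\subset\R[u]$ be Archimedean. Every polynomial that is strictly positive on $\{q_1\ge0,\dots,q_l\ge0\}$ equals $\sigma_0+\sum_j\sigma_jq_j$ for some $\sigma_0,\dots,\sigma_l\in\Sigma^2[u]$.
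\end{theorem}

A \emph{first-order formula} is built from finitely many real polynomial equations and inequalities by logical connectives and quantifiers over real variables. We need the following case of quantifier elimination; see \cite[Chapter~2]{BCR}.

\begin{theorem}[Tarski--Seidenberg]\label{thm:TS}
A subset of $\R$ defined by a first-order formula is a finite union of points and intervals.
\end{theorem}

\section{The main result}\label{sec:main}

We keep the setting of \cite[Theorem~3.1]{JLP}. Write $z:=(x,y)$, fix $M>0$, and let $\mu$ be the uniform probability measure on the box $\Omega:=[-\sqrt M,\sqrt M]^{n+m}$. Throughout, (MPEC) is assumed to be feasible and to satisfy:
\begin{enumerate}
\item[(H1)] \emph{$B\subset\Omega$, and $B(x)\ne\emptyset$ for every $x\in[-\sqrt M,\sqrt M]^n$.}
\item[(H2)] \emph{The system $\{h_1,\dots,h_s\}\subset\R[x,y]$ is Archimedean.}
\end{enumerate}
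By (H1), for each $z\in\Omega$ the set $B(x)$ is nonempty and compact, so
\[
J(z):=\min_{v\in B(x)}\varphi(z,v)
\]
is a real number.

\subsection{The perturbed problem and its exceptional tolerances}

Define $G\colon\Omega\to\R$ and, for $\epsilon\ge0$, the set $F_\epsilon$ by
\[
G:=\min\{g_1,\dots,g_r,h_1,\dots,h_s,J\},\qquad F_\epsilon:=\{z\in\Omega:G(z)\ge-\epsilon\}.
\]
Then $F_0$ is the feasible set of (MPEC), so every $F_\epsilon$ is nonempty. The perturbed problem of \cite{JLP} is
\begin{equation}\tag{$\Pe$}
\val(\Pe):=\inf\{f(z):z\in F_\epsilon\}.
\end{equation}
Let $E$ be the set of all $\epsilon>0$ such that $-\epsilon$ is a local maximum value of $G$, that is,
\begin{equation}\label{eq:E}
\exists z\in\Omega\ \ \exists\rho>0\ \ \forall w\in\Omega\cap\mathbb{B}(z,\rho):\quad G(w)\le G(z)=-\epsilon.
\end{equation}

\begin{lemma}\label{lem:finite}
The set $E$ is finite.
\end{lemma}

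\begin{proof}
Given $\epsilon,z,\rho$ as in \eqref{eq:E}, choose an open ball $D$ with rational center and radius such that $z\in D\subset\mathbb{B}(z,\rho)$. Then $-\epsilon=\max_{\Omega\cap D}G$, so $D$ determines $\epsilon$. Hence $E$ is countable.

Next, $G(z)$ is the largest $t$ such that $g_i(z)\ge t$, $h_j(z)\ge t$ and $\varphi(z,v)\ge t$ for all $i,j$ and all $v\in B(x)$. Thus \eqref{eq:E} can be written as a first-order formula, and $E$ is a finite union of points and intervals by Theorem~\ref{thm:TS}. Being countable, it is finite.
\end{proof}

\subsection{Convergence of the sequential SDP relaxations}

Let $Q_k$ be the set of polynomials
\[
\sigma_0+\sum_{j=1}^s\sigma_j\,h_j(x,v)+\sum_{l=1}^m\tau_l\,(M-y_l^2),\qquad\sigma_j,\tau_l\in\Sigma^2[x,y,v],
\]
in which each summand has degree at most $2k$. For $2k\ge\max\{2,\deg\varphi,\deg h_1,\dots,\deg h_s\}$, consider the semidefinite program
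\begin{equation}\label{eq:sdp}
\rho_k:=\sup\Big\{\int_\Omega p\,d\mu\ :\ p\in\R[z],\ \deg p\le2k,\ \varphi-p\in Q_k\Big\}.
\end{equation}
Since $B\subset\Omega$, the inequalities $h_j(x,v)\ge0$ and $M-y_l^2\ge0$ define exactly the compact set
\[
K:=\{(z,v):z\in\Omega,\ v\in B(x)\}.
\]
Elements of $Q_k$ are nonnegative on $K$, so every feasible $p$ satisfies $p\le J$ on $\Omega$. In particular, $\rho_k\le\max_K\varphi<+\infty$.

\begin{algorithm}[{\cite[Algorithm~3.1]{JLP}}]\label{alg}
Fix $\epsilon>0$. For $k=1,2,\dots$, do the following.
\begin{enumerate}
\item Choose any $J_k$ feasible for \eqref{eq:sdp} with $\int_\Omega J_k\,d\mu\ge\rho_k-\frac1k$.
\item Form the set
\[
S_k:=\{z\in\Omega: g_i(z)\ge-\epsilon,\ h_j(z)\ge-\epsilon\text{ for all }i,j,\ J_k(z)\ge-\epsilon\}.
\]
If \eqref{eq:sdp} is not yet defined or is infeasible, put $S_k:=\emptyset$.
\item Solve the problem
\begin{equation}\tag{$\Pe^k$}
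\val(\Pe^k):=\inf\{f(z):z\in S_k\},
\end{equation}
and record $v_\epsilon^k:=\min_{1\le i\le k}\val(\Pe^i)$.
\end{enumerate}
\end{algorithm}

Because $J_k\le J$ on $\Omega$, we always have
\begin{equation}\label{eq:lower}
S_k\subset F_\epsilon\qquad\text{and}\qquad\val(\Pe)\le v_\epsilon^k\le\val(\Pe^k).
\end{equation}

\begin{lemma}\label{lem:L1}
If $J$ is continuous, then \eqref{eq:sdp} is feasible for all large $k$, and $\int_\Omega(J-J_k)\,d\mu\to0$.
\end{lemma}

\begin{proof}
Let $\delta>0$. Theorem~\ref{thm:W}, applied to $J-\delta/2$, gives a polynomial $p$ with $J-\delta<p<J$ on $\Omega$. Then $\varphi-p>0$ on $K$. The system defining $K$ is Archimedean: write the identity given by (H2) in the variables $(x,v)$ and add $\sum_l(M-y_l^2)$ to both sides. So by Theorem~\ref{thm:P}, $p$ is feasible for \eqref{eq:sdp} for all large $k$. For these $k$,
\[
0\le\int_\Omega(J-J_k)\,d\mu\le\int_\Omega(J-p)\,d\mu+\frac1k\le\delta+\frac1k.\qedhere
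\]
\end{proof}

\begin{definition}
A \emph{$\delta$-solution} of $(\Pe^k)$ is a point $z\in S_k$ with $f(z)\le\val(\Pe^k)+\delta$.\footnote{Definition~3.1 of \cite{JLP} is printed with $\val(\Pe)$ in place of $\val(\Pe^k)$. By \eqref{eq:lower} that condition implies ours, so Theorem~\ref{thm:main} covers both readings.}
\end{definition}

The following statement contains \cite[Theorem~3.1]{JLP}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $J$ be continuous on $\Omega$. The following hold for every $\epsilon>0$ outside the finite set $E$, and in particular for every $\epsilon\in(0,\epsilon_0)$, where $\epsilon_0:=\min(E\cup\{1\})>0$.
\begin{itemize}
\item[\rm(i)] $\lim_{k\to\infty}v_\epsilon^k=\lim_{k\to\infty}\val(\Pe^k)=\val(\Pe)$.
\item[\rm(ii)] Whenever $v_\epsilon^k$ is finite, choose $i_k\le k$ with $v_\epsilon^k=\val(\Pe^{i_k})$ and a $\frac1k$-solution $z^k$ of $(\Pe^{i_k})$. Then the sequence $\{z^k\}$ is bounded, and each of its cluster points is a global minimizer of $(\Pe)$.
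\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a real number $c>\val(\Pe)$ and a point $\bar z\in F_\epsilon$ with $f(\bar z)<c$. The set
\[
U:=\{z\in\Omega:f(z)<c,\ G(z)>-\epsilon\}
\]
is open in $\Omega$. It is nonempty, for otherwise $G\le-\epsilon\le G(\bar z)$ on the neighborhood $\{z\in\Omega:f(z)<c\}$ of $\bar z$, which gives $\epsilon\in E$. As $\Omega$ is a box, it follows that $\mu(U)>0$.

Suppose that $J_k$ is defined and $\val(\Pe^k)\ge c$. Then no point of $U$ lies in $S_k$. The points of $U$ satisfy the constraints on $g_i$ and $h_j$, so $J_k<-\epsilon<J$ on $U$. Since $J_k\le J$ on all of $\Omega$,
\begin{equation}\label{eq:key}
\int_\Omega(J-J_k)\,d\mu\ \ge\ \int_U(J+\epsilon)\,d\mu\ >\ 0.
\end{equation}
The middle term does not depend on $k$, so by Lemma~\ref{lem:L1} this happens for only finitely many $k$. Hence $\val(\Pe^k)<c$ for all large $k$. Together with \eqref{eq:lower}, this proves (i).

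(ii) By \eqref{eq:lower}, the points $z^k$ lie in $F_\epsilon$, which is compact because $G$ is continuous. Also $f(z^k)\le v_\epsilon^k+\frac1k$. So by (i), every cluster point $\hat z$ satisfies $\hat z\in F_\epsilon$ and $f(\hat z)\le\val(\Pe)$.
\end{proof}

This completes the proof of the main result. The remarks and the example below are complements to it.

\begin{remark}\label{rem:hausdorff}
Neither $E$ nor the program \eqref{eq:sdp} involves $f$, so one $\epsilon_0$ serves all objectives. For $\epsilon$ as in the theorem and $a\in F_\epsilon$, the objective $\|z-a\|^2$ gives $\operatorname{dist}(a,S_k)\to0$. These distance functions are $1$-Lipschitz in $a$, so the convergence is uniform on the compact set $F_\epsilon$. Thus $S_k\to F_\epsilon$ in the Hausdorff distance.

Moreover, the compact sets $F_\epsilon$ decrease to $F_0$ as $\epsilon\downarrow0$. Hence $\val(\Pe)\to f_*$, and we recover the relation $\lim_{\epsilon\downarrow0}\lim_{k\to\infty}v_\epsilon^k=f_*$ of \cite{JLP}.
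\end{remark}

\begin{remark}
In \cite[Lemma~3.5]{JLP}, the convergence $v_\epsilon^k\to\val(\Pe)$ for all but finitely many $\epsilon$ is obtained without continuity of $J$. Our argument gives this too, after a standard regularization (compare \cite[Theorem~1]{Las15}). For $N=1,2,\dots$ and $z\in\Omega$, put
\[
J^N(z):=\min_{(w,v)\in K}\big\{\varphi(w,v)+N\|z-w\|\big\}.
\]
These functions are Lipschitz, nondecreasing in $N$, and at most $J$. For fixed $z$, minimizers $(w_N,v_N)$ satisfy $N\|z-w_N\|\le J(z)-\min_K\varphi$. They therefore have a cluster point $(z,\bar v)\in K$, and $\lim_NJ^N(z)\ge\varphi(z,\bar v)\ge J(z)$. Thus $J^N\uparrow J$.

It follows that $J$ is lower semicontinuous, so $U$ is still open in $\Omega$. By monotone convergence, $\int_\Omega(J-J^N)\,d\mu<\delta$ for some $N$. Choosing $p$ with $J^N-\delta<p<J^N$ in the proof of Lemma~\ref{lem:L1} gives the same estimate with $2\delta$ in place of $\delta$. The proof of Theorem~\ref{thm:main}(i) then applies unchanged.
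\end{remark}

Finally, we show that exceptional tolerances do occur, and can be arbitrarily small.

\begin{example}
Let $n=m=M=1$ and $\lambda>0$, and take
\begin{gather*}
f=x^2,\qquad g_1=1,\qquad h_1=1-x^2,\qquad h_2=1-y^2,\\
\varphi=\lambda(2x^2+xv-1).
\end{gather*}
Then (H1) and (H2) hold, $J=\lambda(2x^2-|x|-1)$ is continuous, and $F_0=\{\pm1\}\times[-1,1]$. For $\epsilon=\lambda$ we have
\[
F_\epsilon=\{(x,y)\in\Omega: x=0\text{ or }|x|\ge\tfrac12\},\qquad\val(\Pe)=0.
\]
Suppose that a polynomial $p\le J$ on $\Omega$ has $p(0,y)\ge-\lambda$ for some $y\in[-1,1]$. Then $p(x,y)-p(0,y)\le\lambda(2x^2-|x|)$ for $|x|\le1$. Dividing by $x$ and letting $x\to0$ from either side gives both $\partial_xp(0,y)\le-\lambda$ and $\partial_xp(0,y)\ge\lambda$, a contradiction. So $S_k$ contains no point with $x=0$, and $v_\epsilon^k\ge\frac14$ for all $k$, however the $J_k$ are chosen.
\end{example}

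\section{Conclusions}\label{sec:concl}

We have derived the convergence theorem of \cite{JLP} from two short lemmas and the inequality \eqref{eq:key}. The argument also shows that the values $\val(\Pe^k)$ converge without taking running minima, and that the feasible sets converge in the Hausdorff distance. These conclusions hold for every tolerance outside one finite set, which is determined by the constraints alone.

\end{document}
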